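# A Note on Sharp Performance Bounds for the Ahrens Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Ahrens algorithm samples from a bounded decreasing density on a bounded interval by rejection from $N$ strips of equal area. Hörmann bounded the area between hat and squeeze, and with it the area lost by rejection, by $\log L+2$ strip areas, where $L$ is the area of the bounding box divided by the strip area. We determine the best constant in place of 2 for every $N\ge2$. It decreases to a limit between 0.18 and 0.24. If the reciprocal of a smooth density consists of finitely many convex and concave pieces, we halve the leading term of the bound for the rejected area, at an explicit cost per concave piece. For the triangular density we show that no cover by non-overlapping axis-parallel rectangles of the same area saves more than two rectangles.

AMS Subject Classification: 65C10, 26D15, 52C15

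## 1 Introduction

Strip methods generate random variates by rejection from a step function, with a second step function as squeeze; see Devroye [5, Chapter VIII.2], Ahrens [1] and the monograph [9]. In the version of Ahrens [2] all strips have the same area, so that one table suffices and a strip can be selected without a search. This note determines how much this convenience can cost in the worst case.

Throughout, $f$ is a bounded non-increasing quasi-density on $[a,b]$, positive on $[a,b)$, with integral $A_f$. For a strip area $c>0$ the design points are

$$p_0=a,\qquad p_{i}=p_{i-1}+c/f(p_{i-1}), \tag{1}$$

and $N$ is the first index with $p_N\ge b$. On $(p_{i-1},p_i)$ the hat is $f(p_{i-1})$ and the squeeze is $f(p_i)$, except that the last strip has squeeze 0. The area below the hat is $A_h=Nc$. We write $A_s$ for the area below the squeeze and $A_{h-s}=A_h-A_s$. The rejection constant is $\alpha=A_h/A_f$, and $E_f=A_{h-s}/A_f$ is the expected number of evaluations of $f$ per variate. The quantity $N-A_f/c$ is the rejected area in units of $c$, and it is at most $A_{h-s}/c$. We put

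$$L=f(a)(b-a)/c$$

and assume $L>1$, which is equivalent to $N\ge 2$. The best bounds we know of are those in the main theorem of Hörmann [8].

**Theorem 1** (Hörmann). *Both $A_{h-s}/c$ and $N-A_f/c$ are at most*

$$\log L+2,\qquad\text{and, if } f(b)>0,\text{ at most}\qquad \log\frac{f(a)}{f(b)}+1. \tag{2}$$

Later work treats other choices of the design points, such as asymptotically optimal ones [4], or ones that need few evaluations of the density [3]. We keep the rule (1) and improve its analysis.

Under the assumptions of Theorem 1 we find the optimal constant in the first bound (Theorem 2). Under the same assumptions, and for fixed $A_f/c$, we lower its order to $\log L/\log\log L$ (Theorem 3). Under a weak shape condition we halve the leading term in both bounds for $N-A_f/c$ (Theorem 4). Section 3 shows that, for smooth densities that vanish at $b$ and have slope bounded away from zero, no arrangement of non-overlapping axis-parallel rectangles of equal area removes the logarithm.

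## 2 Equal area strips

For $1\le i<N$ let $r_i=f(p_i)/f(p_{i-1})$ and $t_i=-\log r_i$. For $1\le i\le N$ let

$$e_i=1-\frac1c\int_{p_{i-1}}^{p_i}f(x)\,dx\in[0,1]$$

be the rejected fraction of strip $i$, where $f=0$ to the right of $b$. Then

$$\frac{A_{h-s}}c=1+\sum_{i=1}^{N-1}(1-r_i),\qquad N-\frac{A_f}c=\sum_{i=1}^Ne_i. \tag{3}$$

The first identity is taken from [8], where it is combined with $1-r_i\le t_i$. That estimate is accurate only if consecutive strips have nearly equal width. But then the last strips inside $(a,b)$ cannot have width close to $b-a$, so the first bound in (2) is too large.

The following constants describe the exact trade-off. For $\tau>0$ define

$$\rho_0=0,\qquad \rho_{j+1}=\rho_j+\tau\rho_1\cdots\rho_j\quad(j\ge0),$$

where empty products are 1. For $j\ge1$, $\rho_j$ is a non-zero polynomial in $\tau$ with non-negative coefficients and no constant term. So for each $m\ge0$ exactly one $\tau>0$ gives $\rho_{m+1}=1$. With this $\tau$ put

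$$\kappa_{m+2}=2+\log\tau+\sum_{j=1}^m(1-\rho_j+\log\rho_j).$$

For example, $\kappa_2=2$, $\kappa_3\approx1.42$ and $\kappa_4\approx1.14$.

**Theorem 2.** *For every monotone quasi-density as above, the rule (1) satisfies*

$$N-\frac{A_f}c\le\frac{A_{h-s}}c\le\log L+\kappa_N. \tag{4}$$

*For each $N\ge2$ the constant $\kappa_N$ is best possible, both for $A_{h-s}/c$ and for $N-A_f/c$. There is also the closed form bound*

$$\frac{A_{h-s}}c\le B(L):=2+2\log\frac{\sqrt L+\sqrt2}{1+\sqrt2}<\log L+\min\Big(2,\ 0.238+\sqrt{8/L}\Big). \tag{5}$$

*The sequence $\kappa_N$ is strictly decreasing, and $0.18<\lim\kappa_N<0.24$.*

*Proof.* Let $m\ge0$ be any index with $p_{m+1}\le b$. We show that

$$\sum_{i=1}^m(1-r_i)\le\min\big(\log L+\kappa_{m+2},\ B(L)\big)-2. \tag{6}$$

With $m=N-2$ and $1-r_{N-1}\le1$, this and (3) give (4) and the first inequality in (5). The second inequality in (5) follows from $L>1$ and $2-2\log(1+\sqrt2)=0.2372\ldots$

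Reverse the order of the ratios by putting $q_j=r_{m+1-j}$. Measuring the first $m+1$ widths in units of the first one gives

$$\Sigma:=\sum_{j=0}^m\frac1{q_{j+1}\cdots q_m}=\frac{p_{m+1}-a}{p_1-a}\le L.$$

The weights $\pi_j=\rho_{j+1}-\rho_j=\tau\rho_1\cdots\rho_j$, $0\le j\le m$, sum to 1, and

$$\pi_m\Sigma=\sum_{j=0}^m\pi_j\prod_{l=j+1}^m\frac{\rho_l}{q_l}.$$

By concavity of the logarithm,

$$\log(\pi_m\Sigma)\ge\sum_{j=0}^m\pi_j\sum_{l=j+1}^m\log\frac{\rho_l}{q_l}=\sum_{l=1}^m\rho_l\log\frac{\rho_l}{q_l}\ge\sum_{l=1}^m(\rho_l-q_l).$$

This rearranges to

$$2+\sum_{i=1}^m(1-r_i)-\log\Sigma\le\kappa_{m+2}, \tag{7}$$

with equality if $q_j=\rho_j$ for all $j$. The first part of (6) follows.

For the second part let $L_i=f(p_i)(b-p_i)/c$. Then $L_0=L$, $L_i\ge1$ for $i\le m$, and $L_i=r_i(L_{i-1}-1)$. Fix $1\le i\le m$ and put $u=\sqrt{2L_{i-1}}$ and $v=\sqrt{2L_i}$, so that $u\ge2$ and $u>v$. With $\varepsilon=u-v-1$ we have the identity

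$$4(u-v)(u^2-2)-(u^2-v^2-2)(u+v+4)=(3u+v+2)\varepsilon^2-5\varepsilon+1.$$

The right side is positive because $3u+v+2>25/4$. Using $\log x\ge2(x-1)/(x+1)$ for $x\ge1$ we obtain

$$1-r_i=\frac{u^2-v^2-2}{u^2-2}\le\frac{4(u-v)}{u+v+4}\le2\log\frac{u+2}{v+2}.$$

The sum over $i$ telescopes, and $L_m\ge1$ completes the proof of (6).

We turn to sharpness. Prescribe $c$, $f(a)$ and arbitrary ratios $r_1,\dots,r_{N-1}\in(0,1]$. They determine $p_0,\dots,p_N$ and the values $f(p_i)$ for $i<N$. Take $b$ just to the right of $p_{N-1}$. Let $f$ fall linearly from $f(p_{i-1})$ to $f(p_i)$ on a short initial piece of strip $i<N$, and let it be constant between and after these pieces. We call such an $f$ a *staircase*.

As the pieces shrink and $b\downarrow p_{N-1}$, we get $A_f\to A_s$ and $L\to\Sigma$, where $m=N-2$. Choosing $q_j=\rho_j$ and letting $r_{N-1}\to0$ makes both inequalities in (4) tight in the limit.

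Deleting the first strip increases the left side of (7), since $\log\Sigma$ decreases by more than $t_1\ge1-r_1$. Hence $\kappa_N$ is strictly decreasing. The extremal staircases have $L>N-1$, so (5) gives $\kappa_N\le0.238+\sqrt{8/(N-1)}$.

Finally, the choice $q_j=(j+1)/(j+3)$ has $\Sigma=(m+1)(m+2)/2$. With Euler's constant $\gamma_E$, inequality (7) yields

$$\kappa_{m+2}\ge2+\sum_{j=1}^m\frac2{j+3}-\log\frac{(m+1)(m+2)}2\longrightarrow2\gamma_E+\log2-\frac53=0.1809\ldots\qquad\square$$

The weighting argument for (7) is the usual duality of geometric programming. Related extremal problems for sums of consecutive ratios are studied by Sadov [12]. The recursion for $\rho_j$ can be written as $\rho_{j+1}=\rho_j(1+\rho_j-\rho_{j-1})$, a quadratic recurrence that, as we recall, goes back to Somos (cf. [6, Section 6.10]).

The bounds on $A_{h-s}$ so far make no use of $A_f$. This is wasteful for densities with a high peak or a long tail. To treat both cases of (2) together, define

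$$\Lambda_1=\log\frac{f(a)}{f(b)},\qquad \Lambda_2=\log\frac{f(a)}{y},\qquad y=\inf\{f(x):f(x)(b-x)>c\}.$$

Statements about $\Lambda_1$ assume $f(b)>0$. Since $y\ge c/(b-a)$, we have $\Lambda_2\le\log L$, and $\Lambda_2$ may be replaced by $\log L$ in all upper bounds below. From $p_{N-1}<b$ we get $f(p_{N-1})\ge f(b)$ and $f(p_{N-2})\ge y$. Therefore

$$\sum_{i=1}^{N-j}t_i\le\Lambda_j\qquad(j=1,2). \tag{8}$$

**Theorem 3.** *Let $n=A_f/c$ and $j\in\{1,2\}$, and let $\nu\ge n$ solve $\nu\log(\nu/n)=\Lambda_j$. Then*

$$N\le\nu+j,\qquad A_{h-s}\le(\nu-n+j)\,c. \tag{9}$$

*Proof.* Let $m=N-j$. The case $m=0$ is trivial. Otherwise (8) and the inequality between the arithmetic and geometric means give

$$n\ge\frac{A_s}c\ge\sum_{i=1}^mr_i\ge me^{-\Lambda_j/m}.$$

The function $xe^{-\Lambda_j/x}$ is increasing and equals $n$ at $x=\nu$, so $m\le\nu$. The function $x(1-e^{-\Lambda_j/x})$ is non-decreasing, so

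$$\sum_{i=1}^m(1-r_i)\le m(1-e^{-\Lambda_j/m})\le\nu(1-e^{-\Lambda_j/\nu})=\nu-n.$$

Now apply (3). $\square$

As $\nu-n\le\Lambda_j$, Theorem 3 implies all of Theorem 1. If $\nu$ is computed from $\log L$, with $n$ fixed and $L\to\infty$, then $\nu\sim\log L/\log\log L$.

This order is attained. Take a staircase with $N=m+2$, $r_1=\dots=r_m=r\le1/2$ and $r_{m+1}\to0$. It has $n\to mr$ and $L<2r^{-m}$, hence $\nu\le m+\log2+o(1)$. So for $j=2$ the bounds on $N$ and $A_{h-s}/c$ are both attained to within 1.

Staircases reject almost the whole area between hat and squeeze. For a fixed smooth function and a fine partition one expects only half of it to be rejected, as in the classical asymptotics of Riemann sums (see [13]). We now prove a bound with this factor that holds for every $c$ and needs no bound on any derivative.

Let $g=1/f$. We say that $f$ has *at most $k$ bends* if it is absolutely continuous on compact subintervals of $[a,b)$ and some version $g'\ge0$ of the derivative crosses no level downwards more than $k$ times. That is, there is no level $\lambda$ with points $x_1<z_1<\dots<x_{k+1}<z_{k+1}$ in $(a,b)$ such that $g'(x_l)>\lambda>g'(z_l)$ for all $l$.

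If $f$ is continuous and $1/f$ is convex, we can take $k=0$. This is $T$-concavity in the sense of [7] for $T(x)=-1/x$. It covers the decreasing parts of all continuous log-concave densities, and of the Cauchy, Student and Pareto densities. If $f$ is continuously differentiable and $1/f$ consists of finitely many convex and concave pieces, we can take for $k$ the number of concave pieces.

**Theorem 4.** *Let the monotone quasi-density $f$ have at most $k$ bends, and put*

$$\Psi_k(\Lambda)=\begin{cases}\dfrac\Lambda2+\dfrac{1-\log2}2\,k,&\Lambda\ge k\log2,\\[2mm] k\,(1-e^{-\Lambda/k}),&\Lambda<k\log2.\end{cases}$$

*Then*

$$N\le\frac{A_f}c+\Psi_k(\Lambda_j)+j\qquad(j=1,2). \tag{10}$$

*In particular,*

$$N\le\frac{A_f}c+\frac12\log L+0.154\,k+2. \tag{11}$$

*For every $k\ge0$ and $\Lambda>0$ there are such densities with $\Lambda_1$ arbitrarily close to $\Lambda$ and $N-A_f/c$ arbitrarily close to $\Psi_k(\Lambda)+1$. The factor $1/2$ in (11) cannot be lowered, even for $k=0$.*

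*Proof.* Consider a strip with $i<N$ and define on it

$$\theta(x)=f(x)(p_i-x)/c,\qquad\sigma(x)=c\,g'(x).$$

The function $\theta$ is absolutely continuous and decreases strictly from 1 to 0. Almost everywhere,

$$-\theta'=\frac fc\,(1+\theta\sigma),\qquad-(\log f)'=\frac fc\,\sigma.$$

We take $\theta$ as the variable of integration and regard $\sigma$ as a function of $\theta$. This gives

$$e_i=\int_0^1\frac{\theta\sigma}{1+\theta\sigma}\,d\theta,\qquad t_i=\int_0^1\frac{\sigma}{1+\theta\sigma}\,d\theta. \tag{12}$$

Fix $\gamma\in[1/2,1)$. For $\lambda\ge0$ let

$$\varphi(\lambda)=\int_\gamma^1(\theta-\gamma)\frac\lambda{1+\theta\lambda}\,d\theta.$$

This function increases from 0 to $\varphi(\infty)=1-\gamma+\gamma\log\gamma$. Since $\lambda/(1+\theta\lambda)$ is non-increasing in $\theta$ and $\gamma\ge1-\gamma$,

$$\int_0^\gamma(\gamma-\theta)\frac\lambda{1+\theta\lambda}\,d\theta\ge\frac{\gamma^2}2\,\frac\lambda{1+\gamma\lambda}\ge\frac{(1-\gamma)^2}2\,\frac\lambda{1+\gamma\lambda}\ge\varphi(\lambda). \tag{13}$$

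Let $\sigma_i^+$ be the supremum of $\sigma$ on the left part of the strip, where $\gamma<\theta<1$. Let $\sigma_i^-$ be its infimum on the right part, where $0<\theta<\gamma$. As $\sigma/(1+\theta\sigma)$ increases with $\sigma$, (12) and (13) give

$$e_i-\gamma t_i=\int_0^1(\theta-\gamma)\frac\sigma{1+\theta\sigma}\,d\theta\le\varphi(\sigma_i^+)-\varphi(\sigma_i^-).$$

Each strip with $\sigma_i^-<\lambda<\sigma_i^+$ contains a downward crossing of the level $\lambda/c$ by $g'$. For each $\lambda$ there are therefore at most $k$ such strips, and

$$\sum_{i=1}^{N-j}(e_i-\gamma t_i)\le\int_0^\infty\#\{i:\sigma_i^-<\lambda<\sigma_i^+\}\,\varphi'(\lambda)\,d\lambda\le k\,\varphi(\infty).$$

With (8) we arrive at

$$\sum_{i=1}^{N-j}e_i\le\gamma\Lambda_j+k(1-\gamma+\gamma\log\gamma). \tag{14}$$

The infimum of the right side over $\gamma\in[1/2,1)$ is $\Psi_k(\Lambda_j)$. The remaining $j$ strips contribute at most $j$ to (3), which proves (10). The choice $\gamma=1/2$ gives (11).

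For sharpness let $c=1$. If $k\ge1$, put $r=\max(1/2,e^{-\Lambda/k})$, and if $k=0$, put $r=1/2$. Let $\Lambda'=\Lambda+k\log r\ge0$. We construct a continuous piecewise linear $g$.

In each of the first $k$ strips, $g$ rises by the factor $1/r$ on a short initial piece and then stays constant. As these pieces shrink, $e_i\to1-r$. Afterwards $g$ has the constant slope $\sigma=e^{\Lambda'/M}-1$, where $M$ is a large integer. If $\Lambda'>0$, each of the next $M$ strips has $t_i=\Lambda'/M$ and $e_i=1-\log(1+\sigma)/\sigma$. These strips contribute $\Lambda'/2$ in the limit $M\to\infty$, which is also true if $\Lambda'=0$.

Finally let $b\downarrow p_{k+M}$, so that $e_N\to1$ and $\Lambda_1\to\Lambda$. The step function $g'$ has only $k$ downward jumps, so $f$ has at most $k$ bends. Moreover

$$N-A_f/c\to k(1-r)+\Lambda'/2+1=\Psi_k(\Lambda)+1.$$

For the last claim take $f(x)=1/x$ on $[1,e^{1/c}]$, for which $k=0$ and $p_i=(1+c)^i$. As $c\to0$,

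$$N-\frac{A_f}c\ge\frac1c\Big(\frac1{\log(1+c)}-\frac1c\Big)\sim\frac1{2c}\sim\frac12\log L.\qquad\square$$

For $\Lambda>0$ we have $\Psi_k(\Lambda)<\Lambda$, and $\Psi_k(\Lambda)\to\Lambda$ as $k\to\infty$. So the bounds on $N$ in Theorem 1 are the limiting case of infinitely many bends. By (11), a leading coefficient above $1/2$ requires a number of bends at least proportional to $\log L$.

For a comparison at fixed table size we adopt the convention of [8, Corollary 3]: the area $c$ is chosen so that $p_N=b$, and the last strip keeps the squeeze $f(b)$. Let $K=f(a)(b-a)/A_f$. The bound given there is $\alpha-1\le E_f\le d/(N-d)$ for $N>d$, with $d=\Lambda_1$ or $d=\log(KN)+1$.

**Corollary 5.** *Let $f$ be continuous on $[a,b]$, let $p_N=b$, and use the squeeze $f(b)$ in the last strip. Then*

$$E_f\le e^{\Lambda_1/N}-1,\qquad E_f\le\frac d{N-d}\quad\text{for }N>d=B(KN)-1. \tag{15}$$

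*If $f$ has at most $k$ bends, then*

$$\alpha-1\le\frac d{N-d}\quad\text{for }N>d,\quad\text{with } d=\Psi_k(\Lambda_1)\ \text{ or }\ d=\Psi_k(\log (KN))+1. \tag{16}$$

*Proof.* Put $r_N=f(b)/f(p_{N-1})$. Then $A_s/A_h=N^{-1}\sum_{i\le N}r_i\ge e^{-\Lambda_1/N}$, and $E_f\le A_{h-s}/A_s$ gives the first bound.

From $Nc\ge A_f$ we get $L\le KN$. Inequality (6) now applies with $m=N-1$ and gives $A_{h-s}\le c\,(B(KN)-1)$. This proves the second bound.

The proof of (14) applies to all $N$ strips if $f(b)>0$, and then $\sum_{i\le N}t_i=\Lambda_1$. It always applies to the first $N-1$ strips, for which

$$\sum_{i<N}t_i=\log\frac{p_N-p_{N-1}}{p_1-p_0}\le\log L.$$

So $N-A_f/c\le d$ for either value of $d$, which gives (16). $\square$

The first bound in (15) needs no restriction on $N$. Table 1 evaluates the bounds for the test family of [8], with $f(x)$ proportional to $(2-x)^\beta$ on $[0,1]$. These densities are log-concave, so $k=0$. The guarantee for $\alpha-1$ is roughly halved throughout.

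| $N$ | bound | $\beta=1$ | $\beta=10$ | $\beta=10^2$ | $\beta=10^3$ | $\beta=10^4$ |
|---|---|---|---|---|---|---|
| 100 | [8], for $E_f$ and $\alpha-1$ | 0.0070 | 0.074 | 0.105 | 0.134 | 0.164 |
| 100 | (15), for $E_f$ | 0.0070 | 0.060 | 0.085 | 0.112 | 0.141 |
| 100 | (16), for $\alpha-1$ | 0.0035 | 0.036 | 0.056 | 0.068 | 0.082 |
| 1000 | [8], for $E_f$ and $\alpha-1$ | 0.00069 | 0.0070 | 0.0120 | 0.0143 | 0.0167 |
| 1000 | (15), for $E_f$ | 0.00069 | 0.0070 | 0.0102 | 0.0125 | 0.0149 |
| 1000 | (16), for $\alpha-1$ | 0.00035 | 0.0035 | 0.0065 | 0.0076 | 0.0088 |

Table 1: Upper bounds for $f(x)\propto(2-x)^\beta$. Each entry is the better of the two available bounds, rounded.

## 3 Equal area rectangles

If $f(b)=0$, our bounds on $N-A_f/c$ still grow as $c\to0$. One might hope to avoid this with horizontal strips, as in the ziggurat method [10], or with a mixture of both orientations. The next theorem rules this out for smooth densities whose slope is bounded away from zero. The ordering step in its proof is a version of the known fact that interval catch digraphs without two-cycles are acyclic [11, Lemma 6.2].

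**Theorem 6.** *Let $f$ be continuously differentiable on $[a,b]$, with $f(b)=0$ and $0<\eta M\le-f'\le M$. Suppose that the region $G$ below $f$ is covered by $N'$ closed axis-parallel rectangles of area $c$ with disjoint interiors. Then*

$$N'\ge\frac{A_f}c+\frac\eta4\log(1+2L)-1. \tag{17}$$

*Proof.* Rescale the two axes so that $c=M=1$. This leaves $\eta$, $L$ and $A_f/c$ unchanged, and now $L\le(b-a)^2$.

For a rectangle $R=X\times Y$ let $Z=\{z\in[a,b]:f(z)\in Y\}$. The graph of $f$ lies in $R$ exactly over the interval $S=X\cap Z$. We consider only the rectangles $R_i$ for which $S_i$ has positive length $\ell_i$. These intervals cover $[a,b]$. Their interiors are disjoint, because over the interior of $S_i$ the graph lies in the interior of $R_i$. Number them from left to right and put

$$Q_i=[\max(a,\min X_i),\ \max Z_i]\supset S_i.$$

The points of $G$ are the points $(x,f(z))$ with $a\le x\le z\le b$. If such a point lies in $R_i$, then $x,z\in Q_i$.

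Write $i\to j$ if $i\ne j$ and $Q_i\cap S_j$ has positive length. For $i<j$ we cannot have both $i\to j$ and $j\to i$. Otherwise $(X_j\cap S_i)\times f(Z_i\cap S_j)$ would be a subset of $R_i\cap R_j$ of positive area.

Every non-empty index set $\{i_1<\dots<i_l\}$ has a member with no arrow to another member. Indeed, since the $Q_i$ are intervals, a member with such an arrow also has an arrow to one of its neighbours in the set. If all members had one, we would get successively $i_1\to i_2$, $i_2\to i_3$, …, $i_{l-1}\to i_l$, and then $i_l\to i_{l-1}$, a contradiction.

By removing such members one at a time, we can renumber the rectangles so that all arrows lead to smaller numbers. Then $Q_1,\dots,Q_j$ lie in $U_j=S_1\cup\dots\cup S_j$, a set of length $s_j=\ell_1+\dots+\ell_j$. Let $V_j$ and $W_j$ be the areas of $R_1\cup\dots\cup R_j$ inside and outside $G$, with $s_0=V_0=W_0=0$. Then

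$$V_j+W_j=j,\qquad V_j\le\iint_{x,z\in U_j,\ x\le z}|f'(z)|\,dx\,dz\le\frac{s_j^2}2,\qquad W_j-W_{j-1}\ge\frac{\eta\ell_j^2}2.$$

The last inequality holds because $R_j$ contains $S_j\times f(S_j)$.

Interpolate linearly to obtain functions $V$ and $W$ on $[0,b-a]$ with $V(s_j)=V_j$ and $W(s_j)=W_j$. Since $V_j-V_{j-1}\le1$, the function $\psi(s)=V(s)-s^2/2$ satisfies $\psi\le1$, and $\psi(0)=0$. On $(s_{j-1},s_j)$ we have $V'+W'=1/\ell_j$ and $W'\ge\eta\ell_j/2$. Hence

$$\Big(1+\frac{2s^2}\eta\Big)W'+V'\ge s^2\ell_j+\frac1{\ell_j}\ge2s.$$

With $\omega(s)=1/(1+2s^2/\eta)$ this says $W'\ge(s-\psi')\omega$. As $\omega$ is positive and decreasing, integration by parts gives $\int_0^{b-a}\psi'\omega\,ds\le\omega(0)=1$. Therefore

$$N'-A_f\ge W(b-a)\ge\frac\eta4\log\Big(1+\frac{2(b-a)^2}\eta\Big)-1\ge\frac\eta4\log(1+2L)-1.\qquad\square$$

**Corollary 7.** *For $f(x)=1-x$ on $[0,1]$ and any $0<c<1$, the rule (1) uses at most two rectangles more than the best cover by non-overlapping axis-parallel rectangles of area $c$.*

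*Proof.* Here $k=0$, $y=\sqrt c$, $\eta=1$ and $L=1/c$. Put $D=\frac1{2c}+\frac14\log\frac1c$. Then (10) gives $N\le D+2$ and (17) gives $N'>D-1$. So the integer $N-N'$ is less than 3. $\square$

## 4 Conclusions

For arbitrary bounded monotone densities on a bounded interval, the term $\log L$ in Hörmann's bound has the right coefficient. The additive constant 2 can be replaced by the optimal value $\kappa_N$, whose limit we have enclosed between 0.18 and 0.24. For fixed $A_f/c$ the worst case has the smaller order $\log L/\log\log L$.

For densities with a bounded number of bends, including all continuous log-concave ones, the leading term in the bound for the rejected area is halved. This gain concerns the table size and the rejection constant, not the number of density evaluations.

For the densities of Theorem 6 the rate $\alpha=1+O(\log N/N)$ cannot be improved by any non-overlapping axis-parallel rectangles of equal area. For the triangular density, the recursion of Ahrens is within two rectangles of the best such cover.
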